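\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\xv{\boldsymbol x}
\def\Xv{\boldsymbol X}
\def\zv{\boldsymbol z}
\def\uv{\boldsymbol u}
\def\vv{\boldsymbol v}
\def\wv{\boldsymbol w}
\def\gv{\boldsymbol g}
\def\ev{\boldsymbol e}
\def\muv{\boldsymbol\mu}
\def\xiv{\boldsymbol\xi}
\def\omegav{\boldsymbol\omega}
\def\onev{\mathbf 1}
\def\zerov{\mathbf 0}
\def\Pr{\mathrm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\mathop{\mathrm{sign}}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf The Exact Label Threshold of Semi-supervised Sparse Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-supervised sparse linear discriminant analysis ($S^3$LDA) of Lu and Qiao combines a squared error loss on the labeled data, a low-density separation loss on the unlabeled data, and an $\ell_1$ penalty. This article asks how many labels the second loss saves, and whether other losses could save more. We consider two balanced Gaussian classes in dimension $d$, at Mahalanobis distance $2\Delta$, whose means differ equally in $s$ variables. For independent variables, supervised learning needs about $2s\log(d/s)/\Delta^2$ labels. We prove that unlimited unlabeled data divide this number by exactly
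$$G(\Delta)=1+\bigl(e^{\Delta^2/2}-1\bigr)^2/\Delta^2 .$$
Below the resulting threshold, every global minimizer has misclassification rate tending to $1/2$, for every margin loss, every low-density separation loss and all tuning parameters. Above it, $S^3$LDA with suitable weights and a suitable coding of the labels attains the Bayes error. Its two losses are therefore optimal in the whole family, and they save labels even when the data have no density valley. The threshold extends to correlated variables and, in ranges that we specify, to finite unlabeled samples. The proofs identify the $\ell_1$ cost of fitting noise with a Wasserstein distance.
\end{abstract}

\section{Introduction}
In binary classification, a rule for predicting a label $y\in\{+1,-1\}$ from covariates $\xv\in\R^d$ is learned from a training sample. Fisher's Linear Discriminant Analysis (LDA) \cite{fisher} does so with a linear rule. When $d$ exceeds the sample size, it is usually combined with an $\ell_1$ penalty, as in \cite{mai}. In many applications only $n_l$ of the training observations carry a label, and a much larger number $n_u$ do not.

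A common way to use the unlabeled observations is to charge a loss for each one that lies near the classification boundary. This principle, known as low-density separation, underlies the transductive Support Vector Machine \cite{vapnik}, entropy minimization \cite{grandvalet} and large-margin semi-supervised learning \cite{wangshen,wangshenpan}. Lu and Qiao \cite{luqiao} brought it to sparse LDA. Their framework adds a labeled loss $L$, an unlabeled loss $U$ and a penalty. Their $S^3$LDA method takes the squared error loss, the modified hinge loss $U(z)=(1-|z|)_+$ and the $\ell_1$ norm. Since the purpose of $U$ is to save labels, it is natural to ask how many it saves, and whether a different pair $(L,U)$ would save more.

\subsection{Working with Few Labels in High Dimensions}
To our knowledge, neither question has been addressed. The theory in \cite{luqiao} concerns population risks, and its error bound grows with the weight given to $U$. Upper bounds on the generalization error of large-margin methods were obtained in \cite{wangshen,wangshenpan}. Krijthe and Loog \cite{krijthe} studied when a margin loss admits an improvement that is safe for every labeling. Feofanov et al.\ \cite{feofanov} computed the limiting error of a low-density separation method with quadratic losses and a ridge penalty, when the sample sizes are proportional to $d$. For Gaussian classes without sparsity, \c{T}ifrea et al.\ \cite{tifrea} showed that no method improves on the supervised and the unsupervised minimax rates at the same time.

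The closest work is that of Azar and Nadler \cite{azar}. They considered the classes $N(\pm\muv,I)$, where $\muv$ has $s\asymp d^{\alpha}$ entries equal to $\pm\Delta/\sqrt s$ and $\alpha<1/2$. In this model supervised classification has a threshold at $2s\log(d/s)/\Delta^2$ labels \cite{jin,ingster,azar}. They proved that with $n_u\asymp s^{\nu}$, $1<\nu<2$, variable screening followed by principal component analysis divides this number by $(1-\alpha)/(1-\nu\alpha)$ in polynomial time. Their procedure does not minimize a penalized loss. If computing time is ignored, sparse principal component analysis \cite{vulei} estimates the direction of $\pm\muv$ from $n_u\gg s\log(d/s)$ unlabeled observations, and labels are needed only for the sign. One might hope that an exact minimizer of the $S^3$LDA objective does equally well.

\subsection{Counting the Labels Saved}
We show that it does not, and we determine what it achieves instead. With unlimited unlabeled data, the best classifier in the $\ell_1$-penalized framework divides the supervised threshold by $G(\Delta)$, where
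\begin{equation}\label{eq:G}
G(t)=1+\Bigl(\frac{e^{t^2/2}-1}{t}\Bigr)^2,\qquad G(0)=1 .
\end{equation}
At the new threshold the error drops from that of random guessing to the Bayes error. The lower bound holds simultaneously for all losses and tuning parameters, and no convexity is assumed. The upper bound is attained by the losses of $S^3$LDA, when the numerical coding of the labels is treated as a tuning parameter. It allows an unknown covariance matrix and needs only $n_u\gg s\log(d/s)$, whereas the factor in \cite{azar} tends to one as $\nu\downarrow1$. Unlike \cite{azar}, we study global minimizers and make no claim about computing time.

Section 2 describes the model and the classifiers. The results are stated in Section 3 and discussed in Section 4. All proofs are collected in the Appendix.

\section{Semi-supervised Sparse Classification in the Gaussian Setting}
\subsection{Model}
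As in the theoretical part of \cite{luqiao}, we take two balanced classes with opposite means, and classifiers without an intercept. Thus $\Pr(Y=\pm1)=1/2$ and $\Xv|Y\sim N(Y\muv,\Sigma)$. The observations are independent copies of $(\Xv,Y)$, and only the first $n_l\ge1$ labels are seen. Limits are taken as $d\to\infty$, and the following is assumed throughout.
\begin{itemize}
\item[(A0)] $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. The vector $\muv$ vanishes outside a set $K$ of size $s$, where $s\to\infty$ and $s/d\to0$. The numbers $\kappa$ and $\Delta=(\muv'\Sigma^{-1}\muv)^{1/2}>0$ are fixed.
\end{itemize}
Let $a$ be a positive number of exact order $s^{-1/2}$. The lower and upper bounds use, respectively,
$$\text{(A1)}\quad\|\muv\|_\infty\le a,\qquad\qquad\text{(A2)}\quad\|\Sigma^{-1}\muv\|_1\le\Delta^2/a .$$
We call the signal \emph{flat} if both hold. This is the case when the nonzero entries of $\muv$ are $\pm a$ and the Bayes coefficient vector $\Sigma^{-1}\muv$ has the same support and signs as $\muv$. The three Gaussian examples in \cite{luqiao} have this structure, including the one with a Toeplitz covariance. When $\Sigma=I$ and $a=\Delta/\sqrt s$, condition (A2) holds for every $s$-sparse $\muv$. We put
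\begin{equation}\label{eq:nstar}
\tau=\sqrt{2\log(d/s)},\qquad n_0=\frac{\tau^2}{a^2},\qquad n^*=\frac{n_0}{G(\Delta)} .
\end{equation}
For $\Sigma=I$ and a flat signal, $n_0$ is the supervised threshold mentioned above.

For $\omegav\ne\zerov$, write
$$m=\omegav'\muv,\qquad\sigma=(\omegav'\Sigma\omegav)^{1/2},\qquad\rho=m/\sigma\in[-\Delta,\Delta],\qquad A=\sigma e^{\rho^2/2}.$$
All four are zero at $\omegav=\zerov$, and we display their argument when needed. The rule $\sgn(\omegav'\xv)$ has misclassification rate $\Phi(-\rho)$, where $\Phi$ is the distribution function of $Z\sim N(0,1)$. The Bayes error is $\Phi(-\Delta)$.

\subsection{Classifiers}
We study the global minimizers $\wh\omegav$ of
\begin{equation}\label{eq:Q}
Q(\omegav)=C_1\sum_{i=1}^{n_l}L(y_i\omegav'\xv_i)+C_2\wh H(\omegav)+\|\omegav\|_1,\qquad
\wh H(\omegav)=\frac1{n_u}\sum_{i=n_l+1}^{n_l+n_u}U(\omegav'\xv_i),
\end{equation}
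where $C_1,C_2\ge0$. The labeled loss $L$ is an arbitrary real function. The unlabeled loss $U$ is any bounded even function that is nonincreasing on $[0,\infty)$ and not constant on $(0,\infty)$. This covers all the losses listed in \cite{luqiao}, as well as the entropy loss. We write $n_u=\infty$ when $\wh H$ is replaced by $H(\omegav)=\E\,U(\omegav'\Xv)$, and we omit the term when $n_u=0$.

The $S^3$LDA method with labels coded as $\pm\delta$ is the case
\begin{equation}\label{eq:S3}
L(z)=(\delta-z)^2,\qquad U(z)=(1-|z|)_+ .
\end{equation}
The coding implemented in \cite{luqiao} gives $\delta=2$ for a balanced sample. After rescaling $\omegav$, increasing $\delta$ is the same as narrowing the margin in which unlabeled observations are charged.

\section{Theoretical Property}
We begin with two propositions. The first shows that the unlabeled loss cannot distinguish a separation of the classes from a large variance.

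\begin{proposition}\label{prop1}
For every $\omegav$, the variable $|\omegav'\Xv|$ lies between $\sigma|Z|$ and $A|Z|$ in the stochastic order. Hence, with the strictly decreasing function $h(b)=\E\,U(bZ)$,
$$h(A)\le H(\omegav)\le h(\sigma).$$
\end{proposition}

Thus one irrelevant variable, multiplied by $A$, has an unlabeled risk no greater than that of $\omegav$. It also follows that, for $d\ge2$, the modified hinge risk has infimum zero on $\{\omegav'\muv=1\}$. The Bayes direction found in Proposition 2 of \cite{luqiao} is therefore a stationary point of that problem but not a minimizer.

The second proposition gives the $\ell_1$ cost of fitting the sample with irrelevant variables. Take $N$ of the observations, divided in a fixed way into one or two blocks. Let $\zv(\omegav)=(y_i\omegav'\xv_i)_i\in\R^N$ be their margins, where the hidden label is used for an unlabeled observation. For a block $I$, let $P_{I,\omegav}$ be the empirical distribution of its margins, and define
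$$D_I(\omegav)=\sqrt{|I|}\;W_2\bigl(P_{I,\omegav},N(m,\sigma^2)\bigr),\qquad D(\omegav)^2=\sum_I D_I(\omegav)^2 .$$
Here $W_2$ is the quadratic Wasserstein distance, which on the line is the $L^2(0,1)$ distance between quantile functions.

\begin{proposition}\label{prop2}
(a) There is a random variable $\Xi=O_P(\sqrt{s+\log N})$ such that
$$D(\omegav)\le\tau\|\omegav_{K^c}\|_1+\Xi\,\sigma(\omegav)\quad\text{for all }\omegav\in\R^d .$$
(b) Let $N\le s\tau^4$ and $\tau_1=\tau-9(\log\tau)/\tau$. With probability tending to one, every $\vv\in\R^N$ equals $\zv(\wv)$ for some $\wv$ supported on $K^c$ with
$$\|\wv\|_1\le\frac{\|\vv\|_2}{\tau_1},\qquad\sigma(\wv)\le\frac{\sqrt\kappa}{\sqrt s\,\tau^3}\cdot\frac{\|\vv\|_2}{\tau_1}.$$
\end{proposition}

Both parts adapt known ideas. Part (a) is an $\ell_1$ version of the Wasserstein bound of Montanari and Zhou \cite{montanari} for projection pursuit, and is closely related to the Moreau envelope bounds of \cite{zhou}. Part (b) is the quotient property of Gaussian matrices \cite{wojt}, with the sharp constant that appears for minimum $\ell_1$ norm interpolation in \cite{wdy}. What matters here is that the constants $\tau$ and $\tau_1$ agree asymptotically.

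The two propositions suggest the threshold. A classifier spends at least $|m|/a$ of its $\ell_1$ norm on the relevant variables. A competitor can match its unlabeled risk with one irrelevant variable, at negligible cost. The competitor can then reproduce the labeled margins, in a different order, at an additional cost of at most about $\sqrt{n_l}/\tau$ times
\begin{equation}\label{eq:W}
W_2\bigl(N(m,\sigma^2),N(0,A^2)\bigr)=\sqrt{m^2+(A-\sigma)^2}=|m|\sqrt{G(|\rho|)} .
\end{equation}
Since $G$ is strictly increasing and $|\rho|\le\Delta$, the competitor is cheaper whenever $n_l<n^*$. Theorem \ref{thm1} makes this precise.

\begin{theorem}\label{thm1}
Assume (A1) and $n_l\le(1-\eps)n^*$ for a fixed $\eps>0$. Then the misclassification rate of $\wh\omegav$ tends to $1/2$ in probability in each of the following cases.
\begin{itemize}
\item[(i)] $n_u=\infty$. The convergence is uniform over all $L$, $U$, $C_1$, $C_2$ and all minimizers.
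\item[(ii)] $n_u\le s\{\log(d/s)\}^{\beta}$ for a fixed $\beta<2$, with the same uniformity.
\item[(iii)] $M:=\{n_u/(s\tau^4)\}^{1/5}\to\infty$ and $U$ is the modified hinge loss. The convergence is uniform over all $L$, $C_1$, $C_2$ and all minimizers with $\|\wh\omegav\|_1\le M\sqrt s$.
\end{itemize}
\end{theorem}

The uniformity holds on a single event of probability tending to one. The theorem therefore covers losses and parameters chosen from the data, including the oracle solution of \cite{luqiao}, which is tuned on the test set. The next theorem shows that $S^3$LDA reaches the bound.

\begin{theorem}\label{thm2}
Assume (A2), $n_l\ge(1+\eps)n^*$ for a fixed $\eps>0$, and either $n_u=\infty$ or $n_u/(s\tau^2)\to\infty$. Use the losses \eqref{eq:S3}, where $\delta\to\infty$ and $\delta^5s\tau^2\le n_u$, and let
$$C_1=\frac{e^{\Delta^2/2}}{2a\,G(\Delta)\,n_l\,\delta},\qquad C_2=\frac{\sqrt{2\pi}\,\{G(\Delta)-1\}^{3/2}\,\delta^2}{a\,G(\Delta)} .$$
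\begin{itemize}
\item[(a)] There is $c=c(\Delta,\eps)>0$ such that, with probability tending to one, for every minimizer either $\wh\omegav$ or $-\wh\omegav$ has misclassification rate at most $1/2-c$.
\item[(b)] If the signal is flat, the misclassification rate of $\wh\omegav$ itself tends in probability to the Bayes error $\Phi(-\Delta)$, uniformly over all minimizers.
\end{itemize}
\end{theorem}

For a flat signal, $n^*$ is thus the exact threshold of the whole family \eqref{eq:Q} when $n_u=\infty$, and also when $s\log(d/s)\ll n_u\le s\{\log(d/s)\}^\beta$. The minimizers in Theorem \ref{thm2} have $\ell_1$ norm $O_P(\delta\sqrt s)$, so for slowly growing $\delta$ the threshold is exact in the setting of case (iii) too. For $\Sigma=I$, part (a) shows that, up to the choice of sign, no $s$-sparse signal needs more labels to beat random guessing than a flat one.

\begin{table}[!ht]
\centering
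\begin{tabular}{c||c|c|c|c|c|c}
\hline
$\Delta$ & 0.5 & 1 & 1.5 & 2 & 2.5 & 3\\\hline
Bayes error & 0.309 & 0.159 & 0.067 & 0.023 & 0.006 & 0.001\\\hline
$G(\Delta)$ & 1.07 & 1.42 & 2.92 & 11.2 & 76.8 & 881\\\hline
\end{tabular}
\caption{The factor $n_0/n^*$ by which the unlabeled data reduce the number of labels, computed from \eqref{eq:G}. It is close to one for heavily overlapping classes and grows like $e^{\Delta^2}/\Delta^2$.}\label{tab:1}
\end{table}

Table \ref{tab:1} lists some values of the factor. Lu and Qiao attributed the gains in their simulations to a valley in the projected density. In our limit a valley is not necessary. When $\Delta\le1$ every projection of $\Xv$ is unimodal, and yet at $\Delta=1$ about $30\%$ of the labels are saved.

Finally, the threshold can also be found when the coding is held fixed, for instance at $\delta=2$. For the modified hinge loss, define $B=B(m,\sigma)\in[\sigma,A]$ by $h(B)=\E\,U(m+\sigma Z)$, and define $G_\delta$ by
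\begin{equation}\label{eq:Gdelta}
\sqrt{G_\delta}=\sup_{0<m\le\Delta\sigma}\frac{\sqrt{\delta^2+B^2}-\sqrt{(\delta-m)^2+\sigma^2}}{m}.
\end{equation}

\begin{theorem}\label{thm3}
Let the signal be flat and $n_u=\infty$. Use the losses \eqref{eq:S3}, and fix $\delta>0$ and $\eps>0$.
\begin{itemize}
\item[(a)] If $n_l\le(1-\eps)n_0/G_\delta$, the misclassification rate tends to $1/2$ in probability, uniformly over $C_1$, $C_2$ and all minimizers.
\item[(b)] If $n_l\ge(1+\eps)n_0/G_\delta$, the conclusion of Theorem \ref{thm2}(a) holds for suitable $C_1$ and $C_2$, with $c=c(\Delta,\delta,\eps)$.
\item[(c)] We have $1<G_\delta\le G(\Delta)$, and $G_\delta\to G(\Delta)$ as $\delta\to\infty$.
\end{itemize}
\end{theorem}

\section{Conclusion}
In this article we have found how many labels $\ell_1$-penalized low-density separation needs in the sparse Gaussian model. Unlimited unlabeled data reduce this number by the factor $G(\Delta)$, which exceeds one at every separation, but they leave its order $s\log(d/s)$ unchanged. No choice of losses improves on those of $S^3$LDA. The obstacle is that the $\ell_1$ norm charges very little for a large variance concentrated on one variable. A method that needs fewer labels must therefore depart from the form \eqref{eq:Q}, for example in its penalty.

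Several questions remain open. We do not know whether the difference-convex algorithm of \cite{luqiao} finds a global minimizer when $n^*<n_l<n_0$. Theorem \ref{thm1} does not cover every $n_u$ of the form $s\{\log(d/s)\}^{2+o(1)}$. For larger finite $n_u$ it omits minimizers of very large norm, which may empty a narrow margin by overfitting. The tuning in Theorem \ref{thm2} uses $a$ and $\Delta$, and the error terms in our proofs decay only as powers of $\log(d/s)$, so Table \ref{tab:1} need not be accurate in small problems. Unbalanced classes and a fitted intercept are also left for future work.

\section*{Appendix}
We use two published results. The first is that the empirical distribution $P_n$ of $n\ge3$ independent standard normal variables satisfies $n\,\E W_2^2(P_n,N(0,1))=O(\log\log n)$; see \cite[Corollary 6.14]{bobkov}.

The second is Gordon's min-max inequality \cite{gordon,toh}. Let the matrix $\Gamma$ and the vectors $\gv_1,\gv_2$ have independent standard normal entries. Let $T$ be a compact set of pairs $(\vv,\xv)$, let $S$ be compact, and let $\psi$ be continuous on $T\times S$. Then for every $t$,
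\begin{equation}\label{eq:gordon}
\Pr\Bigl\{\min_{T}\max_{\uv\in S}\,[\uv'\Gamma\vv+\psi]<t\Bigr\}\le
2\,\Pr\Bigl\{\min_{T}\max_{\uv\in S}\,[\|\vv\|_2\,\gv_1'\uv+\|\uv\|_2\,\gv_2'\vv+\psi]\le t\Bigr\}.
\end{equation}
The inequality is often stated without $\xv$. This argument enters only the deterministic term $\psi$, so the covariance comparison that proves it is unchanged.

Throughout, $G_*=G(\Delta)$, and $\ev$ is a fixed coordinate vector with index outside $K$. Thus $m(\ev)=0$ and $\sigma(\ev)=\|\ev\|_1=1$. For the modified hinge loss,
\begin{equation}\label{eq:hprime}
-h'(b)=\E\bigl[|Z|;\,b|Z|\le1\bigr]=\sqrt{2/\pi}\,\bigl(1-e^{-1/(2b^2)}\bigr).
\end{equation}

\subsection*{Proof of Proposition \ref{prop1}}
We may assume $\sigma=1$. Then $|\omegav'\Xv|$ is distributed as $|\rho+Z|$, with density $2\phi(z)e^{-\rho^2/2}\cosh(\rho z)$ on $(0,\infty)$, where $\phi=\Phi'$. Its ratio to the density of $|Z|$ is nondecreasing, which gives the first comparison. The logarithm of its ratio to the density of $e^{\rho^2/2}|Z|$ is
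$$\log\cosh(\rho z)-(1-e^{-\rho^2})z^2/2 .$$
This vanishes at zero, and it is concave in $z^2$ because $\tanh(t)/t$ decreases. Hence the difference of the two densities is nonnegative on an initial interval and nonpositive afterwards, which gives the second comparison.

Finally, $U(b|Z|)$ is nonincreasing in $b$. Since $U$ is not constant on $(0,\infty)$, its values at two different $b$ differ with positive probability. So $h$ is strictly decreasing.\qed

\subsection*{Proof of Proposition \ref{prop2}}
We have $\zv(\omegav)=m\onev+\Gamma\Sigma^{1/2}\omegav$, where $\Gamma$ is an $N\times d$ standard Gaussian matrix. Let $\gv_1\in\R^N$ and $\gv_2\in\R^d$ be standard Gaussian, and put $\xiv=\Sigma^{1/2}\gv_2$.

(a) For $\xv\in\R^N$, let $\mathcal D(\xv)^2$ be the sum over the blocks of $|I|$ times the squared $W_2$ distance between the empirical distribution of $\xv_I$ and $N(0,1)$. The function $\mathcal D$ is 1-Lipschitz, and $D(\omegav)=\mathcal D(\Gamma\Sigma^{1/2}\omegav)$ when $\sigma(\omegav)=1$. By homogeneity, it suffices to bound
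$$\Xi=\sup_{\sigma(\omegav)=1}\{D(\omegav)-\tau\|\omegav_{K^c}\|_1\}_+ .$$
Apply \eqref{eq:gordon} with $\vv=\Sigma^{1/2}\omegav$ and $\uv$ on the unit spheres, with $\|\xv\|_2\le R$, and with $\psi=-\uv'\xv-\mathcal D(\xv)+\tau\|\omegav_{K^c}\|_1$. If $\|\Gamma\|_{\rm op}\le R$ and $\Xi>0$, the choice $\xv=\Gamma\vv$ shows that the left min-max is at most $-\Xi$. The right one equals
$$\min_{\omegav,\xv}\bigl\{\|\gv_1-\xv\|_2-\mathcal D(\xv)+\xiv'\omegav+\tau\|\omegav_{K^c}\|_1\bigr\}\ge-\mathcal D(\gv_1)-\sqrt\kappa\,\|\tilde\xiv\|_2 ,$$
where $\tilde\xi_j=|\xi_j|$ for $j\in K$ and $\tilde\xi_j=(|\xi_j|-\tau)_+$ otherwise. Letting $R\to\infty$, we get for $t>0$
$$\Pr(\Xi>t)\le2\,\Pr\bigl\{\mathcal D(\gv_1)+\sqrt\kappa\,\|\tilde\xiv\|_2\ge t\bigr\}.$$
Now $\E(|Z|-\tau)_+^2=2\int_0^\infty u^2\phi(\tau+u)\,du\le e^{-\tau^2/2}=s/d$, so $\E\|\tilde\xiv\|_2^2\le2s$. Also $\E\,\mathcal D(\gv_1)^2=O(1+\log N)$ by \cite{bobkov}. Markov's inequality completes the proof.

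(b) Let $r=\sqrt{\kappa/s}\,\tau^{-3}$ and $S=\{\wv:\wv_K=\zerov,\ \|\wv\|_1\le1,\ \sigma(\wv)\le r\}$. We must show that the compact convex set $\zv(S)$ contains the centered ball of radius $\tau_1$, or equivalently that
$$\min_{\|\uv\|_2=1}\max_{\wv\in S}\uv'\Gamma\Sigma^{1/2}\wv\ge\tau_1 .$$
By \eqref{eq:gordon}, applied to $\Gamma'$, it is enough that $\max_{\wv\in S}\xiv'\wv-r\|\gv_1\|_2>\tau_1$ with probability tending to one. Here $r\|\gv_1\|_2=O_P(1/\tau)$.

Let $t=\tau-8(\log\tau)/\tau$, and let $J$ count the indices $j\notin K$ with $|\xi_j|\ge t$. Then $\E J=2(d-s)\Phi(-t)\asymp s\tau^7$. The indicator of $|\xi_j|\ge t$ is even, so its Hermite expansion has no linear term, and the covariance of two such indicators is at most $2\Phi(-t)\Sigma_{ij}^2$. Since $\sum_j\Sigma_{ij}^2\le\kappa$, we obtain ${\rm Var}(J)\le\kappa\,\E J$. Hence $J\ge k:=\lceil s\tau^6\rceil$ with probability tending to one.

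Put $w_j=\sgn(\xi_j)/k$ on $k$ of these indices and zero elsewhere. Then $\wv\in S$ and $\xiv'\wv\ge t=\tau_1+(\log\tau)/\tau$, as required.\qed

\subsection*{Proof of Theorem \ref{thm1}}
Note that $n_l=O(s\tau^2)$. In case (ii), we assume without loss of generality that $\beta\ge1$, and apply Proposition \ref{prop2} to the labeled block $l$ and the unlabeled block $u$. In cases (i) and (iii), we apply it to the labeled block alone and set $\beta=1$. In all cases $N=O(s\tau^{2\beta})$. We work on an event of probability tending to one on which part (b) holds and $\Xi=o(\sqrt s\,\tau)$. On this event $D(\ev)\le\tau+\Xi=o(\sqrt s\,\tau)$.

Fix $\rho_0>0$ and let $\eta=\eps\rho_0/4$. We show that for large $d$ no minimizer under consideration has $|\rho|\ge\rho_0$. Neither the events nor the error terms below depend on $L$, $U$, $C_1$ or $C_2$.

\medskip\noindent\textbf{Step 1. Construction of a competitor.} Let $\omegav$ satisfy
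\begin{equation}\label{eq:apriori}
|\rho|\ge\rho_0,\qquad\|\omegav\|_1\le c_0\sqrt s\,\tau^\beta\sigma
\end{equation}
for a constant $c_0$. Put $b=A+\eta\sigma=O(\sigma)$ and $\gv=\zv(\ev)$. We define a target $\zv^\dagger\in\R^N$ block by block, and write $\vv=\zv^\dagger-b\gv$.

On the labeled block, let $\zv^\dagger$ be the rearrangement of $\zv(\omegav)$ that is ordered like $\gv$. Then $\|\vv_l\|_2/\sqrt{n_l}$ is the $W_2$ distance between $P_{l,\omegav}$ and $P_{l,b\ev}$. By \eqref{eq:W} and the triangle inequality,
$$\|\vv_l\|_2\le D_l(\omegav)+\sqrt{n_l}\,\bigl(|m|\sqrt{G_*}+\eta\sigma\bigr)+bD_l(\ev).$$

On the unlabeled block, if present, let $(r_i)$ be the rearrangement of $(|z_i(\omegav)|)$ that is ordered like $(|g_i|)$, and put $z_i^\dagger=\sgn(g_i)\max(r_i,b|g_i|)$. Let $\psi_1,\dots,\psi_4$ be the quantile functions of the sample $(r_i)$, of $|m+\sigma Z|$, of $b|Z|$ and of the sample $(b|g_i|)$. Proposition \ref{prop1} gives $\psi_2\le\psi_3$, and taking absolute values does not increase $W_2$. Therefore, with norms in $L^2(0,1)$,
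$$\|\vv_u\|_2=\sqrt{n_u}\,\|(\psi_1-\psi_4)_+\|\le\sqrt{n_u}\,\bigl(\|\psi_1-\psi_2\|+\|\psi_3-\psi_4\|\bigr)\le D_u(\omegav)+bD_u(\ev).$$

Combining the blocks by the triangle inequality in $\R^2$, we have
\begin{equation}\label{eq:v}
\|\vv\|_2\le D(\omegav)+\sqrt{n_l}\,\bigl(|m|\sqrt{G_*}+\eta\sigma\bigr)+bD(\ev).
\end{equation}
The assumption on $n_l$ gives $\sqrt{n_lG_*}/\tau\le(1-\eps/2)/a$, and in particular $\sqrt{n_l}/\tau\le1/a$. By Proposition \ref{prop2}(a),
$$\frac{\|\vv\|_2}{\tau}\le\|\omegav_{K^c}\|_1+\frac{(1-\eps/2)|m|+\eta\sigma}{a}+o(\sqrt s)\,\sigma .$$
By (A1), $\|\omegav_K\|_1\ge|m|/a$. Since $|m|\ge\rho_0\sigma$, it follows that
$$\frac{\|\vv\|_2}{\tau}\le\|\omegav\|_1-\frac{\eps\rho_0\sigma}{4a}+o(\sqrt s)\,\sigma=O(\sqrt s\,\tau^\beta)\,\sigma .$$
Let $\wv$ be given by Proposition \ref{prop2}(b) for this $\vv$. Since $\tau/\tau_1-1=O(\tau^{-2}\log\tau)$ and $\beta<2$, we have $\|\wv\|_1\le\|\vv\|_2/\tau+o(\sqrt s)\sigma$ and $\sigma(\wv)=o(1)\sigma$. As $1/a\asymp\sqrt s\to\infty$, the vector $\omegav^\dagger=b\ev+\wv$ satisfies, for large $d$,
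\begin{equation}\label{eq:comp}
\zv(\omegav^\dagger)=\zv^\dagger,\qquad\|\omegav^\dagger\|_1<\|\omegav\|_1,\qquad\sigma(\omegav^\dagger)=A+\{\eta+o(1)\}\sigma .
\end{equation}
Its labeled margins are a permutation of those of $\omegav$, so the two labeled losses are equal. In case (ii), we also have $\wh H(\omegav^\dagger)\le\wh H(\omegav)$, since $|z_i^\dagger|\ge r_i$.

\medskip In the remaining steps, suppose that $\wh\omegav$ is a minimizer with $|\rho|\ge\rho_0$, and let $R=\|\wh\omegav\|_1$.

\medskip\noindent\textbf{Step 2. Case (ii).} The vector $\wh\omegav$ has the least $\ell_1$ norm among the solutions of $\zv(\omegav)=\zv(\wh\omegav)$. By linear programming duality, some vector in $\R^N$ has inner product $\sgn(\wh\omega_j)$ with the $j$th column of the matrix of $\zv$, for each $j$ in the support of $\wh\omegav$. This matrix has a density, so almost surely no $N+1$ such equations are solvable, whatever the indices and signs. Hence $\wh\omegav$ has at most $N$ nonzero entries and $R\le\sqrt{\kappa N}\sigma$. Thus \eqref{eq:apriori} holds, and Step 1 gives $Q(\omegav^\dagger)<Q(\wh\omegav)$, a contradiction.

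With $n_u=0$, this argument also settles $C_2=0$ in the other cases. We assume $C_2>0$ from now on.

\medskip\noindent\textbf{Step 3. Case (i).} Consider the polytope of vectors $\omegav$ that are supported in the support of $\wh\omegav$ and satisfy
$$\sgn(\wh\omega_j)\,\omega_j\ge0\ \text{ for all }j,\qquad\sum_j\sgn(\wh\omega_j)\,\omega_j=R,\qquad\zv(\omegav)=\zv(\wh\omegav).$$
All its points have the same labeled loss and penalty as $\wh\omegav$. A vertex $\omegav^\circ$ has at most $n_l+1$ nonzero entries, so
\begin{equation}\label{eq:vertex}
\sigma(\omegav^\circ)\ge R/\sqrt{\kappa(n_l+1)} .
\end{equation}
By optimality and Proposition \ref{prop1}, $h(A)\le H(\wh\omegav)\le H(\omegav^\circ)\le h(\sigma(\omegav^\circ))$. Hence $\sigma(\omegav^\circ)\le A\le e^{\Delta^2/2}\sigma$, and \eqref{eq:apriori} holds. The competitor of Step 1 has $H(\omegav^\dagger)\le h(\sigma(\omegav^\dagger))\le h(A)\le H(\wh\omegav)$. So $Q(\omegav^\dagger)<Q(\wh\omegav)$, a contradiction.

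\medskip\noindent\textbf{Step 4. Case (iii).} Since $\rho_0\sigma/a\le R\le M\sqrt s$, we have $\sigma=O(M)$. Let $\bar n=n_l+1+s\tau^2\asymp s\tau^2$. If $R\le2\sqrt{\kappa\bar n}A$, take $\omegav^\dagger$ from Step 1. Otherwise, by \eqref{eq:vertex}, we can take $\omegav^\dagger$ on the segment from $\wh\omegav$ to $\omegav^\circ$ with $\sigma(\omegav^\dagger)=R/\sqrt{\kappa\bar n}$. In both cases the labeled loss is unchanged, $\|\omegav^\dagger\|_1\le R$, and $\sigma^\dagger=\sigma(\omegav^\dagger)$ satisfies
$$\sigma^\dagger\ge(1+c_1)A,\qquad\sigma^\dagger=O(M),\qquad R=O(\sqrt s\,\tau\sigma^\dagger),$$
where $c_1,c_2,\dots$ denote positive constants. By Proposition \ref{prop1} and \eqref{eq:hprime},
$$H(\wh\omegav)-H(\omegav^\dagger)\ge h\Bigl(\frac{\sigma^\dagger}{1+c_1}\Bigr)-h(\sigma^\dagger)\ge c_2\min(\sigma^\dagger,1/\sigma^\dagger)\ge c_3\,\sigma^\dagger/M^2 .$$
The loss $U$ is even and 1-Lipschitz. Proposition \ref{prop2}(a), applied to the unlabeled block alone, therefore gives for all $\omegav$
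\begin{equation}\label{eq:dev}
|\wh H(\omegav)-H(\omegav)|\le\frac{\tau\|\omegav\|_1+\Xi_u\,\sigma(\omegav)}{\sqrt{n_u}},\qquad\Xi_u=O_P\bigl(\sqrt{s+\log n_u}\bigr).
\end{equation}
At both $\wh\omegav$ and $\omegav^\dagger$ this bound is $\sigma^\dagger O_P\{(s\tau^4+\log n_u)^{1/2}n_u^{-1/2}\}$. It is $\sigma^\dagger o_P(M^{-2})$ by the definition of $M$, which also gives $M\le n_u^{1/5}$. Hence, with probability tending to one, $\wh H(\omegav^\dagger)<\wh H(\wh\omegav)$, a contradiction.\qed

\subsection*{Proof of Theorem \ref{thm2}}
\noindent\textbf{Step 1. Normalization.} Define
$$A_*=\sqrt{G_*-1}=\frac{e^{\Delta^2/2}-1}{\Delta},\qquad m_*=1-e^{-\Delta^2/2},\qquad p_*=\sqrt{G_*}\,e^{-\Delta^2/2},$$
and let $q=1/(a\sqrt{G_*})$, $\gamma=A_*^3/\sqrt{G_*}$ and $\theta=(1+\eps)^{-1/2}$. The strictly convex function $f(b)=\sqrt{1+b^2}+\gamma/b$ has its unique minimum on $(0,\infty)$ at $A_*$. Substitute $\omegav=\delta\vv$. By the choice of $C_1$ and $C_2$,
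$$F(\vv):=\frac{Q(\delta\vv)}{\delta q}=\frac{r^2}{2p_*}+\gamma\sqrt{2\pi}\,\delta\wh H(\delta\vv)+t_0+t_1,$$
where $r=\|\onev-\zv(\vv)\|_2/\sqrt{n_l}$ is computed on the labeled data, $t_0=\|\vv_{K^c}\|_1/q$ and $t_1=\|\vv_K\|_1/q$. In this proof $m,\sigma,\rho,A$ refer to $\vv$.

Let $p=\{(1-m)^2+\sigma^2\}^{1/2}$. The numbers $r$ and $p$ are the $W_2$ distances from the point mass at $1$ to $P_{l,\vv}$ and to $N(m,\sigma^2)$. We have $\tau q/\sqrt{n_l}=\sqrt{n^*/n_l}\le\theta$ and $n_l/s\to\infty$. Moreover, $\delta^4(s\tau^2+\log n_u)=o(n_u)$ when $n_u$ is finite. Proposition \ref{prop2}(a) and \eqref{eq:dev} thus give, uniformly in $\vv$,
\begin{equation}\label{eq:unif}
p\le r+\theta t_0+o_P(1)\sigma,\qquad\delta|\wh H(\delta\vv)-H(\delta\vv)|\le o_P(1)(t_0+t_1+\sigma).
\end{equation}
The loss $U$ integrates to one. So for fixed $(m,\sigma)$ with $\sigma>0$, the quantity $\delta H(\delta\vv)$ tends to the density of $\vv'\Xv$ at zero, which is $1/(\sqrt{2\pi}A)$.

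\medskip\noindent\textbf{Step 2. Comparison with the Bayes direction.} The vector $\vv_*=m_*\Sigma^{-1}\muv/\Delta^2$ has $m=m_*$, $\rho=\Delta$, $A=A_*$ and $p=p_*$. By the law of large numbers, its $r$ tends to $p_*$ in probability. By (A2), $\|\vv_*\|_1/q\le m_*\sqrt{G_*}=\sqrt{G_*}-p_*$. Hence every minimizer $\wh\vv$ satisfies
\begin{equation}\label{eq:basic}
F(\wh\vv)\le F(\vv_*)\le f(A_*)-p_*/2+o_P(1).
\end{equation}

Restrict to events of probability tending to one on which the $o_P(1)$ terms are bounded by a deterministic null sequence, and take any sequence of minimizers on these events. All terms of $F$ are nonnegative, so $r,t_0,t_1$ are bounded. Since $\sigma\le p$, \eqref{eq:unif} shows that $\sigma$ is bounded too, and that $\wh H$ may be replaced by $H$ in $F(\wh\vv)$ with error $o(1)$.

By Proposition \ref{prop1}, $H(\delta\wh\vv)\ge h(\delta A)$. The decreasing functions $b\mapsto\sqrt{2\pi}\,\delta h(\delta b)$ converge pointwise, and hence locally uniformly, to $1/b$. It follows that $A$ is bounded away from zero, and that every limit point of $(r,t_0,t_1,\rho,A)$ satisfies
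\begin{equation}\label{eq:limit}
\frac{r^2}{2p_*}+\frac\gamma A+t_0+t_1\le f(A_*)-\frac{p_*}2,\qquad p\le r+\theta t_0 .
\end{equation}

\medskip\noindent\textbf{Step 3. The solutions of \eqref{eq:limit}.} The triangle inequality for the points $(1,A)$ and $(1-m,\sigma)$, together with \eqref{eq:W}, gives $p\ge\sqrt{1+A^2}-|m|\sqrt{G(|\rho|)}$. Also $r^2/(2p_*)+p_*/2=r+(r-p_*)^2/(2p_*)$ and $r+t_0\ge p+(1-\theta)t_0$. Therefore \eqref{eq:limit} implies
\begin{equation}\label{eq:key}
\frac{(r-p_*)^2}{2p_*}+(1-\theta)t_0+\{f(A)-f(A_*)\}\le|m|\sqrt{G(|\rho|)}-t_1 .
\end{equation}
The three terms on the left are nonnegative. If the right side is nonpositive, then it is zero, and
\begin{equation}\label{eq:rigid}
r=p_*,\qquad t_0=0,\qquad A=A_*,\qquad p\le p_* .
\end{equation}

Suppose $\rho=0$. Then \eqref{eq:rigid} applies, but $p=\sqrt{1+A_*^2}=\sqrt{G_*}>p_*$, which is impossible. The solutions of \eqref{eq:limit} with $r,t_0,t_1\ge0$, $A>0$ and $|\rho|\le\Delta$ form a compact set that depends only on $\Delta$ and $\eps$. So $|\rho|$ is bounded away from zero on this set, which proves (a).

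If the signal is flat, (A1) gives $t_1\ge|m|\sqrt{G_*}$. The right side of \eqref{eq:key} is then nonpositive, and hence zero. As $m\ne0$ and $G$ is strictly increasing, $|\rho|=\Delta$. Now $A=A_*$ gives $|m|=m_*$ and $\sigma=m_*/\Delta$, and $p\le p_*$ excludes $m=-m_*$. Thus every limit point has $\rho=\Delta$, which proves (b).\qed

\subsection*{Proof of Theorem \ref{thm3}}
In this proof, $p=\{(\delta-m)^2+\sigma^2\}^{1/2}$ and $r=\|\delta\onev-\zv(\omegav)\|_2/\sqrt{n_l}$. As before, $|p-r|\le D(\omegav)/\sqrt{n_l}$.

(a) Modify Step 1 in the proof of Theorem \ref{thm1} as follows. Take $b=B+\eta\sigma$, and let $\zv^\dagger$ be the projection of $b\gv$ on the ball with center $\delta\onev$ and radius $\sqrt{n_l}\,r$. The squared error loss of $\zv^\dagger$ is at most that of $\zv(\omegav)$, and
$$\|\vv\|_2=\bigl(\|\delta\onev-b\gv\|_2-\sqrt{n_l}\,r\bigr)_+\le D(\omegav)+\sqrt{n_l}\,\bigl(\sqrt{\delta^2+b^2}-p\bigr)_++bD(\ev).$$
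Replacing $m$ by $|m|$ leaves $B$ unchanged and does not increase $p$. So \eqref{eq:Gdelta} gives \eqref{eq:v} with $G_\delta$ in place of $G_*$. Since $G_\delta\ge1$ by (c), the rest of Step 1 yields \eqref{eq:comp} with $B$ in place of $A$. Consequently $H(\omegav^\dagger)\le h(B)=H(\omegav)$ and $Q(\omegav^\dagger)<Q(\omegav)$. The norm bound in \eqref{eq:apriori} holds for minimizers by Steps 2 and 3 of that proof, and (a) follows.

(b) Choose $(m_1,\sigma_1)$ at which the ratio $\lambda$ in \eqref{eq:Gdelta} exceeds $\{G_\delta/(1+\eps)\}^{1/2}$, and let $B_1,p_1$ be the corresponding values of $B,p$. Put $q=1/(a\lambda)$. Then $\tau q/\sqrt{n_l}\le\theta$ for a constant $\theta<1$. By \eqref{eq:hprime}, $h$ is convex and $h'<0$. So we can choose $\gamma>0$ such that the strictly convex function $f(b)=\sqrt{\delta^2+b^2}+\gamma h(b)$ is minimized at $B_1$. With $C_1=q/(2p_1n_l)$ and $C_2=\gamma q$,
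$$Q(\omegav)/q=r^2/(2p_1)+\gamma h(B)+\|\omegav\|_1/q .$$
The vector $\omegav_1=m_1\Sigma^{-1}\muv/\Delta^2+(\sigma_1^2-m_1^2/\Delta^2)^{1/2}\ev$ has parameters $(m_1,\sigma_1)$, because $\ev'\muv=0$. By (A2),
$$\|\omegav_1\|_1/q\le\lambda m_1+o(1)=\sqrt{\delta^2+B_1^2}-p_1+o(1).$$

Compare a minimizer with $\omegav_1$, and write $t=\|\wh\omegav\|_1/q$. As in \eqref{eq:unif} and \eqref{eq:basic}, the tuples $(r,t,m,\sigma)$ are bounded, and their limit points satisfy
$$r^2/(2p_1)+\gamma h(B)+t\le f(B_1)-p_1/2,\qquad p\le r+\theta t .$$
If $m=0$, then $B=\sigma$ and $p=\sqrt{\delta^2+B^2}$, so that
$$(r-p_1)^2/(2p_1)+(1-\theta)t+\{f(B)-f(B_1)\}\le0 .$$
This forces $r=p_1$, $t=0$ and $B=B_1$. Hence $\sqrt{\delta^2+B_1^2}=p\le p_1$, which contradicts $\lambda>0$. By compactness, $|m|$ is bounded away from zero. Since $\sigma$ is bounded, $|\rho|$ is bounded away from zero as well.

(c) By the triangle inequality and $\sigma\le B\le A$, the numerator in \eqref{eq:Gdelta} is at most $\{m^2+(B-\sigma)^2\}^{1/2}\le m\sqrt{G_*}$. So $G_\delta\le G_*$.

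Next take $m=\Delta\sigma$ and let $\sigma\to0$. Then $1-h(B)\sim\sigma\E|\Delta+Z|$, while $1-h(b)\sim b\,\E|Z|$ as $b\to0$. So $B/\sigma\to\E|\Delta+Z|/\E|Z|>1$. The numerator equals $m+(B^2-\sigma^2)/(2\delta)+O(\sigma^3)$, which exceeds $m$ for small $\sigma$. Hence $G_\delta>1$.

Finally, take $(m,\sigma)=\delta(m_*,m_*/\Delta)$ and let $\delta\to\infty$. The density limit in Step 1 of the proof of Theorem \ref{thm2} gives $B/\delta\to A_*$. So the ratio in \eqref{eq:Gdelta} tends to $(\sqrt{G_*}-p_*)/m_*=\sqrt{G_*}$.\qed

\end{document}
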